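# Local plank theorems for controlled tabular adjustment with negative protection levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

When controlled tabular adjustment (CTA) allows negative protection levels, the interval forbidden to a sensitive cell may lie anywhere. We ask how long the intervals can be if a safe table has to exist wherever they lie. Measuring each length as a fraction of the range of its cell, we give answers for three classes of tables. If only the elementary cells are bounded, the fractions may add up to one over the sensitive cells that depend on each elementary cell. For network tables with bounds centred at an additive table, they may add up to one over each cycle. Both conditions are necessary and sufficient for a guarantee valid for all such bounds. They follow from a strengthening of Ball's plank theorem: if planks cover a Minkowski sum of symmetric convex sets, then for some summand the planks not parallel to it already have total relative width at least one. For nonnegative two-way tables with fixed totals and no other bounds, it suffices to check pairs of rows and pairs of columns. This proves Bang's affine plank inequality for transportation polytopes when the planks are in the directions of the cells.

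*MSC:* 90C11, 52C17, 52A40, 62Q05

*Keywords:* Statistical disclosure control, controlled tabular adjustment, negative protection levels, plank problems, network flows, transportation polytopes

## 1. Introduction

CTA (Dandekar and Cox (2002), Castro (2006)) protects a table by publishing a nearby one in which no sensitive cell takes a value in its protection interval. Originally this interval always contained the true value. To handle data from Eurostat, Castro (2011) admitted non-additive tables and negative protection levels, so that the interval can be shifted away from the true value. That paper compares mixed integer formulations of the extended problem. On several of its instances the solvers could not find any feasible point.

The extension raises a question that does not seem to have been considered. With nonnegative levels, a positive additive table can be protected by scaling it up, provided the bounds allow this. With shifted intervals, moving a cell out of its interval can push a subtotal into another. *How long can the intervals be if a safe table has to exist wherever they are placed, and how much distortion can their placement force?*

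Each protection interval removes a *plank*, the region between two parallel hyperplanes, from the polytope of allowed tables. The length of the interval divided by the range of the cell is the *relative width* of the plank. Bang (1951) asked whether planks covering a convex body always have total relative width at least one. Ball (1991) proved this for centrally symmetric bodies, and Akopyan and Polyanskii (2026) gave a shorter proof. For general bodies of dimension $N$ the conjecture is open, and Bakaev and Yehudayoff (2026) obtained the lower bound $2/(1+\sqrt N)$. See Verreault (2026) for a survey. A discrete relative of our question is group connectivity, where flows with values in a finite group must avoid prescribed values (Jaeger, Linial, Payan and Tarsi (1992), Langhede and Thomassen (2020)).

These plank theorems add the widths of *all* the planks, so they say little about a table with thousands of sensitive cells. We show that much smaller sums can be used:

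- Ball's theorem holds summand by summand in any Minkowski sum of symmetric convex sets (Theorem 2).
- When totals are free, only sensitive cells that share an elementary cell have to be added. This gives the exact worst-case distortion caused by negative levels in positive additive tables (Propositions 4 and 5).
- For network tables with centred bounds, only cells on a common cycle have to be added (Theorem 6).
- For nonnegative two-way tables with fixed totals and no other bounds, only two rows or two columns have to be added. This polytope is not symmetric in general. The result covers hierarchical subtotals and, under a size restriction, higher dimensions (Theorem 7).

**Table 1:** *Common relative width for which a safe table is guaranteed in an $r\times r$ table, $r\ge2$, when every cell that is not fixed is sensitive.*

| Setting | From the plank theorems cited above | This paper |
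|---|---|---|
| Free totals, bounds on interior cells | $1/(r+1)^2$ | $1/4$ |
| Fixed totals, centred bounds | $1/r^2$ | $1/(2r)$ |
| Fixed totals, nonnegativity only | below $2/r^3$ | $1/(2r)$ |

Section 2 states the problem and Section 3 proves the local plank theorem. Sections 4, 5 and 6 treat the three classes of tables.

## 2. The CTA model with shifted intervals

We use the following data of a CTA instance:

- Cell values $a_i$, $i\in\mathscr N=\{1,\dots,n\}$, and linear relations $Ax=b$.
- Bounds $l\le x\le u$. The set $P=\{x: Ax=b,\ l\le x\le u\}$ is assumed nonempty and bounded. The *range* of cell $i$ is $R_i=\max_P x_i-\min_P x_i$.
- A set $\mathscr S\subseteq\mathscr N$ of $s$ sensitive cells, with protection levels $lpl_i$ and $upl_i$ of either sign.

A table $x$ is *safe* if $x_i\le a_i-lpl_i$ or $x_i\ge a_i+upl_i$ for each $i\in\mathscr S$. In terms of the length $t_i=lpl_i+upl_i$ and the centre $c_i=a_i+(upl_i-lpl_i)/2$ of the protection interval, this reads

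$$|x_i-c_i|\ge t_i/2,\qquad i\in\mathscr S. \tag{1}$$

Cells with $t_i\le0$ impose no condition and can be dropped from $\mathscr S$. CTA looks for the safe table of $P$ closest to $a$.

Nonnegative levels mean $|c_i-a_i|\le t_i/2$, whereas levels of either sign allow any $c_i$. We call the vector of lengths $t$ *admissible* if $P$ contains a safe table for every $c\in\mathbb R^{\mathscr S}$. This notion does not involve $a$, so it applies equally to additive and non-additive tables. Shortening the intervals preserves admissibility.

The protection senses, upper or lower, will be chosen with the following lemma of Bang (1951); see also Ball (1991, Lemma 3). We include the proof because its potential function is used in Section 4.

**Lemma 1 (Bang)** *Let $H$ be a symmetric $s\times s$ matrix, let $\lambda_i>0$ and let $m_i\in\mathbb R$. There is $\varepsilon\in\{-1,1\}^s$ such that*

$$\Big|\sum_k H_{ik}\lambda_k\varepsilon_k-m_i\Big|\ge\lambda_iH_{ii}\qquad\text{for all } i.$$

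**Proof** Let $\Phi(\varepsilon)=\sum_{i,k}H_{ik}\lambda_i\lambda_k\varepsilon_i\varepsilon_k-2\sum_i\lambda_im_i\varepsilon_i$. Reversing $\varepsilon_i$ changes $\Phi$ by

$$4\lambda_i\Big[\lambda_iH_{ii}-\varepsilon_i\Big(\sum_kH_{ik}\lambda_k\varepsilon_k-m_i\Big)\Big]. \tag{2}$$

At a maximizer of $\Phi$, this is nonpositive for every $i$. □

## 3. A local plank theorem

Let $K_1,\dots,K_q\subset\mathbb R^n$ be nonempty compact convex sets with $K_j=-K_j$. They may have any dimension. Let $\varphi_1,\dots,\varphi_s$ be linear functionals and let $p_1,\dots,p_s>0$. Define

$$h_{ij}=\max_{K_j}\varphi_i,\qquad h_i=\sum_jh_{ij},\qquad S_j=\{i:h_{ij}>0\},\qquad \rho_j=\sum_{i\in S_j}p_i.$$

Thus $h_i$ is the maximum of $\varphi_i$ on $K=K_1+\dots+K_q$, and $S_j$ lists the functionals that do not vanish on $K_j$.

**Theorem 2** *For any $c_1,\dots,c_s\in\mathbb R$ there is $z\in\rho_1K_1+\dots+\rho_qK_q$ such that*

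$$|\varphi_i(z)-c_i|\ge p_ih_i\qquad\text{for all } i.$$

*In particular, if every $\rho_j\le1$, then $z\in K$.*

The case $q=1$ is Ball's theorem. From Ball's proof we take the idea of scaling the rows of a matrix by minimizing a nuclear norm, and then making the matrix symmetric by a rotation. Here each summand needs its own rotation, while one scaling and one choice of signs must serve all the summands. The function (3) below provides that scaling.

The nuclear norm of a square matrix is $\|B\|_*=\operatorname{tr}(BB^{\mathsf T})^{1/2}$, which equals the maximum of $\operatorname{tr}(BU)$ over orthogonal $U$. Hence $\|B\|_*\ge\operatorname{tr}B$, $\|BU\|_*=\|B\|_*$ for orthogonal $U$, and $\|XY\|_*\le\frac12(\operatorname{tr}XX^{\mathsf T}+\operatorname{tr}Y^{\mathsf T}Y)$.

**Proof** We may discard every $i$ with $h_i=0$ and every $j$ with $S_j=\emptyset$. For $k\in S_j$, choose $v_{kj}\in K_j$ with $\varphi_k(v_{kj})=h_{kj}$.

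*Step 1: the scaling.* For $\theta\in(0,\infty)^s$ define the square matrices

$$B_j(\theta)=\big(\theta_i\,\varphi_i(v_{kj})\sqrt{p_k}\big)_{i,k\in S_j}.$$

Put $\beta_i=\sqrt{p_i}\,h_i>0$, fix $0<\eta<1$, and let

$$F(\theta)=\sum_j\|B_j(\theta)\|_*-(1-\eta)\sum_i\beta_i\theta_i-\sum_i\log\theta_i. \tag{3}$$

Since $\sum_j\operatorname{tr}B_j(\theta)=\sum_i\beta_i\theta_i$, we have $F(\theta)\ge\sum_i(\eta\beta_i\theta_i-\log\theta_i)$. Each term of this sum is bounded below and tends to $+\infty$ as $\theta_i$ tends to $0$ or $\infty$. So the continuous function $F$ has a minimizer, which we denote by $\theta$ from now on.

Write $B_j=B_j(\theta)$. By polar decomposition there is an orthogonal $U_j$ with

$$G_j:=(B_jB_j^{\mathsf T})^{1/2}=B_jU_j.$$

Extend each $G_j$ by zeros to an $s\times s$ matrix, and let $G$ be the sum of these symmetric matrices.

*Step 2: the diagonal of $G$.* Fix $i$ and multiply $\theta_i$ by $\tau>0$. If $i\notin S_j$, then $B_j$ is unchanged. If $i\in S_j$, it becomes $\Delta B_j$, where $\Delta$ is diagonal with $\tau$ in position $i$ and ones elsewhere. In that case

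$$\|\Delta B_j\|_*=\|(\Delta G_j^{1/2})G_j^{1/2}\|_*\le\tfrac12\big(\operatorname{tr}\Delta G_j\Delta+\operatorname{tr}G_j\big)=\|B_j\|_*+\tfrac12(\tau^2-1)(G_j)_{ii}.$$

The minimality of $\theta$ therefore gives

$$\tfrac12(\tau^2-1)G_{ii}-(1-\eta)\beta_i\theta_i(\tau-1)-\log\tau\ge0\qquad\text{for all }\tau>0.$$

The left side vanishes at $\tau=1$, so its derivative vanishes there too:

$$G_{ii}=(1-\eta)\beta_i\theta_i+1. \tag{4}$$

*Step 3: the signs.* For $\varepsilon\in\{-1,1\}^s$ put

$$e^j=(\sqrt{p_k}\,\varepsilon_k)_{k\in S_j},\qquad y^j=U_je^j,\qquad z^j=\sum_{k\in S_j}\sqrt{p_k}\,y^j_k\,v_{kj},\qquad z=\sum_jz^j.$$

We have $\|y^j\|_2^2=\rho_j$, so $\sum_{k\in S_j}\sqrt{p_k}\,|y_k^j|\le\rho_j$ by the Cauchy–Schwarz inequality. As $K_j$ is convex and symmetric, $z^j\in\rho_jK_j$.

For $i\in S_j$ we have $\theta_i\varphi_i(z^j)=(B_jy^j)_i=(G_je^j)_i$. For $i\notin S_j$ we have $\varphi_i(z^j)=0$. Adding over $j$,

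$$\theta_i\varphi_i(z)=\sum_kG_{ik}\sqrt{p_k}\,\varepsilon_k.$$

Apply Lemma 1 with $H=G$, $\lambda_i=\sqrt{p_i}$ and $m_i=\theta_ic_i$. By (4), the resulting signs give

$$|\varphi_i(z)-c_i|\ge\sqrt{p_i}\,G_{ii}/\theta_i>(1-\eta)p_ih_i\qquad\text{for all } i.$$

Letting $\eta\to0$ and using the compactness of $\sum_j\rho_jK_j$ completes the proof. □

**Corollary 3**

*(i) Suppose that $K=K_1+\dots+K_q$ has nonempty interior and is covered by finitely many planks. Then for some $j$ the planks not parallel to $K_j$ have total width, relative to $K$, at least one.*

*(ii) Let $M$ be a real $s\times n$ matrix with at most $d$ nonzero entries in each column. For every $c\in\mathbb R^s$ there is $z\in[-1,1]^n$ such that $|(Mz)_i-c_i|\ge\frac1d\sum_j|M_{ij}|$ for all $i$.*

**Proof** (i) Otherwise we could widen the planks slightly while keeping every $\rho_j\le1$, and Theorem 2 would give an uncovered point of $K$.

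(ii) Write the cube as the sum of its coordinate segments and take $p_i=1/d$. □

Part (ii) has the sparsity hypothesis of Beck and Fiala (1981), but it keeps the rows away from their targets instead of close to them. A single column of $d$ ones shows that $1/d$ cannot be increased.

## 4. Tables with free totals

Suppose that every cell is a linear combination $x_i=\sum_{j\in\mathscr E}\alpha_{ij}x_j$ of a set $\mathscr E\subseteq\mathscr N$ of *elementary cells*. Suppose also that there are no other relations, and that only the elementary cells have bounds. Any number of dimensions, hierarchies and linked tables is allowed, and the coefficients may have either sign.

**Proposition 4** *Let $p_i>0$ for $i\in\mathscr S$. The lengths $t_i=p_iR_i$ are admissible for every choice of finite bounds on the elementary cells if and only if*

$$\sum_{i\in\mathscr S:\ \alpha_{ij}\ne0}p_i\le1\qquad\text{for all } j\in\mathscr E. \tag{5}$$

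**Proof** The polytope $P$ is a translate of a sum of symmetric segments $K_j$, $j\in\mathscr E$, where $K_j$ has direction $(\alpha_{ij})_{i\in\mathscr N}$. For the coordinate functionals we have $h_i=R_i/2$, and (5) gives $\rho_j\le1$. Theorem 2 then yields (1).

If (5) fails for some $j$, let $x_j$ range over $[0,1]$ and fix all other elementary cells. Each sensitive cell with $\alpha_{ij}\ne0$ can exclude any open interval of length $p_i$ for $x_j$. These lengths add up to more than one, so the intervals can be placed to cover $[0,1]$. □

We can now determine the distortion that negative levels may force. Let $a$ be a positive additive table in which each cell $i$ is the sum of a nonempty set $E_i\subseteq\mathscr E$ of elementary cells. Let $t_i=2p_ia_i$ with $p_i>0$, and put

$$\rho_j=\sum_{i\in\mathscr S:\ j\in E_i}p_i,\qquad\rho=\max_{j\in\mathscr E}\rho_j.$$

The *distortion* of an additive table $x$ is $\max_{i\in\mathscr N}|x_i-a_i|/a_i$.

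**Proposition 5**

*(i) For all centres $c$ there is a safe additive table with $|x_j-a_j|\le\rho_ja_j$ for all $j\in\mathscr E$. Its distortion is at most $\rho$.*

*(ii) For any sets $E_i$, any $p$ and any $0\le\rho'<\rho$, there are positive values $a$ and centres $c$ for which no safe additive table has distortion at most $\rho'$.*

*(iii) If all the protection levels are nonnegative, distortion $2\max_ip_i$ is enough.*

**Proof** (i) This follows from Theorem 2, but here Lemma 1 gives an explicit construction. For signs $\varepsilon$ set

$$x_j=a_j\Big(1+\sum_{k\in\mathscr S:\ j\in E_k}p_k\varepsilon_k\Big),\qquad j\in\mathscr E. \tag{6}$$

For $i\in\mathscr S$ we get $x_i-a_i=\sum_kH_{ik}p_k\varepsilon_k$, where $H_{ik}=\sum_{j\in E_i\cap E_k}a_j$. The matrix $H$ is symmetric and $H_{ii}=a_i$. Apply Lemma 1 with $\lambda_i=p_i$ and $m_i=c_i-a_i$.

(ii) Choose $j$ with $\rho_j=\rho$. Let $a_j=1$, and let the other elementary cells have total value at most $\eta$. Divide $[-\rho',\rho']$ into consecutive closed intervals of half-lengths $p_i\rho'/\rho$, one for each $i\in\mathscr S$ with $j\in E_i$. Let $c_i-a_i$ be the midpoint of the corresponding interval.

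If $x$ has distortion at most $\rho'$, then $x_j-1$ lies in the interval of some $i$. Also $x_i-a_i$ differs from $x_j-1$ by at most $\eta\rho'$. For small enough $\eta$ this gives

$$|x_i-c_i|\le p_i\rho'/\rho+\eta\rho'<p_i\le p_ia_i,$$

so $x$ is not safe.

(iii) Here $upl_i\le2p_ia_i$, so the table $(1+2\max_ip_i)\,a$ is safe. □

For example, take a $D$-way table with all its marginals, with every cell sensitive and $p_i=p$. The levels $lpl_i=upl_i=pa_i$ require distortion $p$. If the same intervals may be shifted, the worst case is exactly $2^Dp$, whatever the numbers of categories.

Formula (6) also gives an algorithm: *while some sensitive cell lies in its protection interval, reverse its sign.* By (2) each reversal increases $\Phi$, so the algorithm stops at a safe table.

To bound its length, fix $0<\delta<1$ and reverse $\varepsilon_i$ only when $|x_i-c_i|<(1-\delta)p_ia_i$. Each such step gains at least $4\delta p_i^2a_i$. Put $W=\sum_{i\in\mathscr S}p_ia_i=\sum_{j\in\mathscr E}\rho_ja_j$. The quadratic part of $\Phi$ equals $\sum_{j\in\mathscr E}(x_j-a_j)^2/a_j$ and lies in $[0,\rho W]$. Any index that is reversed has $|m_i|\le2\rho a_i$, so the linear part varies by at most $8\rho W$. The number of steps is therefore at most

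$$\frac{9\rho W}{4\delta\min_{i\in\mathscr S}p_i^2a_i}.$$

Running this version with $p_i/(1-\delta)$ in place of $p_i$ leaves the bound unchanged and produces a safe table of distortion at most $\rho/(1-\delta)$. The bound depends on the magnitudes of the data, so it is only pseudo-polynomial.

## 5. Network tables with centred bounds

We now allow bounds on all cells, including fixed totals. Suppose that $A$ is the node–arc incidence matrix of a directed graph whose arcs are the cells. Two-way tables have this form: there is a node for each row and each column, including the row and the column of totals. A *cycle* is the arc set of a simple cycle of the underlying undirected graph.

We call the bounds *centred* if they are finite and their midpoint $x^0=(l+u)/2$ satisfies $Ax^0=b$. This is the case when each cell of an additive table may move up or down by the same amount, possibly zero. The polytope $P$ need not be a sum of segments. However, it contains one with the same ranges, by the following result.

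**Theorem (Seymour (1979))** *Let $h$ be a nonnegative weighting of the edges of an undirected multigraph. Then $h$ is a nonnegative combination of incidence vectors of cycles if and only if, in every cut, the weight of each edge is at most the total weight of the other edges.*

**Theorem 6** *Let $A$ be a node–arc incidence matrix, let $Ax=b$ be solvable, and let $p_i>0$ for $i\in\mathscr S$. The lengths $t_i=p_iR_i$ are admissible for every choice of centred bounds if and only if*

$$\sum_{i\in C\cap\mathscr S}p_i\le1\qquad\text{for every cycle } C. \tag{7}$$

**Proof** Assume (7). The set $P-x^0$ is symmetric. It consists of the circulations $z$ with $|z_i|\le(u_i-l_i)/2$ for all $i$. Put $h_i=R_i/2$ for every arc. This is the maximum of $|z_i|$ on $P-x^0$.

A circulation has zero net flow across any cut $\Gamma$. Hence $h_i\le\sum_{k\in\Gamma\setminus\{i\}}h_k$ for $i\in\Gamma$. By Seymour's theorem there are $\gamma_C\ge0$ with $h_i=\sum_{C\ni i}\gamma_C$ for all $i$.

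Let $g_C\in\{0,\pm1\}^n$ be a unit circulation around $C$, and let $K_C$ be the segment with ends $\pm\gamma_Cg_C$. Every $z\in\sum_CK_C$ is a circulation with $|z_i|\le h_i\le(u_i-l_i)/2$. Thus $\sum_CK_C\subseteq P-x^0$, and the maximum of $z_i$ on this sum is exactly $h_i$. Apply Theorem 2 to the coordinates $i\in\mathscr S$, with centres $c_i-x_i^0$. Since (7) gives $\rho_C\le1$, we obtain a safe table $x^0+z\in P$.

If (7) fails for $C$, take any solution $x^0$ of $Ax=b$. Use the bounds $x_i^0\pm1$ on $C$ and fix all other cells at $x_i^0$. Then $P$ is the segment with ends $x^0\pm g_C$, which can be covered as in Proposition 4. □

Neither of the two structural assumptions can be dropped:

- *The network structure.* Take seven cells in $[-1,1]$, namely $x_1,x_2,x_3$ and the four combinations $x_1\pm x_2\pm x_3$. Then $P$ is given by $|x_1|+|x_2|+|x_3|\le1$. Let the first three cells be sensitive, with $p_i=1/2$ and $c_i=0$. No table is safe. The analogues of cycles are the minimal supports of nonzero vectors of $\ker A$. Since $\ker A$ has dimension three, such a vector has at least two zero coordinates. If two of the four combinations vanish, so does one of $x_1,x_2,x_3$. Every minimal support thus contains at most two sensitive cells, and the analogue of (7) holds.
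- *The centred bounds.* The relation $x_1+x_2+x_3=1$, with $0\le x_i\le1$, is a network of three parallel arcs. Condition (7) holds for $p_i=1/2$, but no table avoids $(-0.1,0.4)$ in all three cells.

## 6. Nonnegative tables with fixed totals

The last example shows that nonnegativity constraints need a different argument. Consider a table classified by $D\ge2$ variables. Variable $d$ has ordered categories with fixed totals $r^d_k>0$, which add up to $T$ for each $d$. Let $P$ be the set of nonnegative tables with these one-way totals. For $D=2$ this is a transportation polytope.

Each sensitive cell $i$ is the sum over a block $I_i^1\times\dots\times I_i^D$, where $I_i^d$ is a nonempty proper set of consecutive categories of variable $d$. This includes elementary cells. It also includes the subtotals obtained by crossing proper groups of hierarchical classifications, since a hierarchy can be ordered so that every group is consecutive. Put

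$$r^d(I)=\sum_{k\in I}r_k^d,\qquad\mu_i^d=\min\{r^d(I_i^d),\ T-r^d(I_i^d)\}.$$

We say that cell $i$ *separates* two categories of variable $d$ if $I_i^d$ contains exactly one of them.

**Theorem 7** *Suppose that $D=2$, or that $r^d(I_i^d)\le T/2$ for all $i\in\mathscr S$ and all $d$. Positive lengths $t$ are admissible if, for every variable $d$ and every two of its categories $k\ne k'$,*

$$\sum_{i\in\mathscr S:\ i\text{ separates }k,k'}\frac{t_i}{\mu_i^d}\le1. \tag{8}$$

As in Bang's method (see Gardner (1988)), we fit inside $P$ a sum of segments to which Lemma 1 applies. The segments come from placing the categories on circles and exchanging mass between antipodal points.

**Proof** Rescale so that $T=1$, and let $\mathbb T=\mathbb R/\mathbb Z$. For each $d$, divide $\mathbb T$ into consecutive half-open arcs of lengths $r^d_k$. An integrable function on $\mathbb T^D$ defines a table by integration over products of these arcs. The table is in $P$ if the function is nonnegative and all its one-dimensional marginals equal $1$.

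*Step 1: the moves.* Let $J_i^d$ be the arc corresponding to $I_i^d$, and let $f_i$ be the indicator of $J_i^1\times\dots\times J_i^D$. Let $\sigma$ add $1/2$ to the first coordinate, and let $\sigma'$ add $1/2$ to all the others. The operator

$$Qf=f-f\circ\sigma-f\circ\sigma'+f\circ\sigma\circ\sigma'$$

is self-adjoint on $L^2(\mathbb T^D)$ and satisfies $Q^2=4Q$. Put $g_i=Qf_i$. Both $\sigma$ and $\sigma'$ change the sign of $g_i$, and each coordinate is fixed by one of them. So all one-dimensional marginals of $g_i$ vanish.

Let $V_i=\prod_d\mu_i^d$, and let $N_i^d$ be the symmetric difference of $J_i^d$ and $J_i^d+1/2$. Its length is $2\mu_i^d$. We claim that $g_i$ takes values in $\{0,\pm1\}$ and that

$$\text{the } d\text{-th marginal of }|g_i|\text{ is }\ \frac{2V_i}{\mu_i^d}\,\mathbf 1_{N_i^d}. \tag{9}$$

If $D=2$, then $g_i$ is the product of the functions $\mathbf 1_{J_i^d}-\mathbf 1_{J_i^d+1/2}$, one in each coordinate. So $|g_i|$ is the indicator of $N_i^1\times N_i^2$, and the claim holds.

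In the other case, $J_i^d$ has length $\mu_i^d$ and is disjoint from $J_i^d+1/2$. So $|g_i|$ is the indicator of four disjoint boxes of volume $V_i$. In each coordinate $d$, two of them project onto $J_i^d$ and two onto $J_i^d+1/2$. The claim holds again.

By (9), $\int g_i^2=4V_i$. The matrix

$$H_{ik}=\int f_i\,g_k=\frac14\int g_i\,g_k$$

is therefore symmetric, with $H_{ii}=V_i$.

*Step 2: a table with room for all the moves.* Put $\lambda_i=t_i/(2V_i)$ and $y=\sum_i\lambda_i|g_i|$. By (9), the $d$-th marginal of $y$ is

$$y_d(\xi)=\sum_i\frac{t_i}{\mu_i^d}\,\mathbf 1_{N_i^d}(\xi).$$

If $\xi$ and $\xi+1/2$ belong to the same category, this sum is zero. Otherwise it is the left side of (8) for their two categories. Hence $y_d\le1$.

The number $\kappa=1-\int y=\int(1-y_d)$ is nonnegative and does not depend on $d$. Define

$$f^0(\xi_1,\dots,\xi_D)=y(\xi_1,\dots,\xi_D)+\kappa^{1-D}\prod_d\big(1-y_d(\xi_d)\big),$$

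omitting the second term if $\kappa=0$. Then $f^0\ge y$, and all one-dimensional marginals of $f^0$ equal $1$ almost everywhere.

*Step 3: the signs.* For every $\varepsilon$, the function $f^0+\sum_k\lambda_k\varepsilon_kg_k$ is nonnegative and has the same marginals as $f^0$. It defines a table of $P$ with

$$x_i=\int f_if^0+\sum_kH_{ik}\lambda_k\varepsilon_k.$$

Lemma 1, with $m_i=c_i-\int f_if^0$, gives signs such that $|x_i-c_i|\ge\lambda_iV_i=t_i/2$ for all $i\in\mathscr S$. □

When all the sensitive cells are elementary, Theorem 7 determines admissibility within a factor of two for each individual table. Define the *load* of category $k$ of variable $d$ as the sum of $t_i$ over its sensitive cells, divided by $\min\{r_k^d,T-r_k^d\}$. Let $L$ be the largest load.

**Corollary 8** *Suppose that $D=2$, or that $r^d(I_i^d)\le T/2$ for all $i\in\mathscr S$ and all $d$.*

*(i) If $\sum_{i\in\mathscr S}t_i/R_i\le1$, then $t$ is admissible. That is, Bang's affine plank inequality holds for $P$ and planks in the directions of these blocks.*

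*(ii) If all the sensitive cells are elementary, then $t$ is admissible when $L\le1/2$ and is not admissible when $L>1$. Neither constant can be improved.*

**Proof** (i) We always have $0\le x_i\le r^d(I_i^d)$. For $D=2$ we also have

$$r^2(I_i^2)-\big(T-r^1(I_i^1)\big)\le x_i\le r^2(I_i^2),$$

and likewise with the variables exchanged. So $R_i\le\mu_i^d$ under either hypothesis, and (8) follows. The proof of Theorem 7 does not require distinct blocks, so several planks may have the same direction.

(ii) The left side of (8) is the sum of two loads, which proves the first assertion.

Suppose that a category has load greater than one, and let $\eta>0$ be small. If its total is at most $T/2$, give each of its sensitive cells the interval $(-\eta,t_i-\eta)$. A safe table then has $x_i\ge t_i-\eta$ in these cells, and the total is exceeded.

If its total is greater than $T/2$, then $D=2$ and we may assume it is row $k$. Give the sensitive cell $i$ in column $j$ of this row the interval $(r_j^2-t_i+\eta,\ r_j^2+\eta)$. A safe table has $x_i\le r_j^2-t_i+\eta$. The row then adds up to at most $T-\sum_i(t_i-\eta)$, with the sum over its sensitive cells. This is less than $r^1_k$, a contradiction.

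Finally, take the $2\times2$ table with all row and column totals equal to one. Here $P$ is a segment along which every cell runs over $[0,1]$. Four intervals of common length $t>1/4$ can cover it, and $L=2t$. A single interval of length one is admissible, and $L=1$. □

For two-way frequency tables with elementary sensitive cells, integrality costs nothing. If the totals and the ends of the intervals are integers, fix the protection senses of a safe table. What remains is a feasible network flow problem with integer data, which has an integer solution.

## 7. Conclusions

With negative protection levels, the feasibility of CTA is a question about covering a polytope by planks in arbitrary positions. For the three classes of tables considered, feasibility can be guaranteed by adding interval lengths over an elementary cell, a cycle, or a pair of categories. The first two criteria are exact as guarantees over all the bounds considered. The third is within a factor of two of a necessary condition when the sensitive cells are elementary.

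Two problems remain. We do not have a criterion for two-way tables with arbitrary asymmetric bounds, or for higher-dimensional tables whose two-way marginals are fixed. We also do not know whether the safe tables guaranteed here can always be found in polynomial time.
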